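# The empirical distribution function for dependent variables: Massart's exponent in $\mathbb L^p$, $1\le p\le\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For equidistributed real-valued variables and a probability measure $\mu$, we bound the deviation of the $\mathbb L^p(\mu)$-norm of $F_n-F$ in terms of the coefficients $\tau_{\mu,p,\infty}$ of Dedecker and Merlevède. The bound holds for every $1\le p\le\infty$. Its exponent is the one proposed by these authors, and reduces to Massart's for independent variables. Its prefactor is a universal constant, which we do not compute. We also show that this constant cannot be 2.

**Mathematics Subject Classification.** 60E15, 60F10, 62G30.

**Keywords and phrases.** Deviation inequalities, weak dependence, Kolmogorov-Smirnov statistic, Kantorovich distance, expanding maps.

## 1. Introduction

Let $X_1,\dots,X_n$ be real-valued variables with the same distribution function $F$, and let $F_n$ be their empirical distribution function. For a probability measure $\mu$ on $\mathbb R$ and $1\le p\le\infty$, put
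$$D_{p,n}(\mu)=\|F_n-F\|_{p,\mu}.$$
For iid variables, Massart's form [10] of the Dvoretzky-Kiefer-Wolfowitz inequality [5] reads
$$\mathbb P\big(\sqrt n\sup_t|F_n(t)-F(t)|\ge x\big)\le2\exp(-2x^2).\tag{1.1}$$

For dependent variables and $2\le p<\infty$, Dedecker and Merlevède [1, Thm. 1] used an inequality of Pinelis [11] to obtain
$$\mathbb P(\sqrt nD_{p,n}(\mu)\ge x)\le2\exp\Big(-\frac{nx^2}{2(p-1)C(p,n,\mu)}\Big).\tag{1.2}$$
Here $C(p,n,\mu)$ involves only the conditional law of one observation at a time. They asked two questions.

1. Is there such a bound for $1\le p<2$, where $\mathbb L^p$ is not 2-smooth [1, Rem. 2]?
2. Can the right-hand side be replaced by $2\exp(-2nx^2/L(p,n,\mu))$, with $L(p,n,\mu)$ as in Definition 1 below [1, Rem. 3]? This is the bound that Azuma's inequality gives when $\mu$ is a point mass, and it would contain (1.1).

The closest later result that we know is [2, Cor. 3.2]. It removes $p$ from the exponent, with a non-optimal constant, for $2\le p<\infty$ and $x$ above a multiple of $\sqrt{p-1}$. It therefore gives nothing for $p=\infty$. Moment bounds for $p=1$ and $\alpha$-dependent sequences are proved in [3]. Rio [12] gives concentration inequalities under conditions on the joint law of the future. Inequalities of Dvoretzky-Kiefer-Wolfowitz type for geometrically ergodic or regenerative Markov chains can be found in [9] and [8].

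In this paper we prove the bound $K\exp(-2nx^2/L(p,n,\mu))$ for all $1\le p\le\infty$, with a universal $K$, and we show that $K=2$ is impossible. So the first question has a positive answer. In the second, the proposed exponent is correct and the proposed prefactor is not.

Section 2 contains the results and reduces the main one to three statements. These are a bound on the Laplace transform (Section 3), a comparison with iid variables (Section 4), and a discretization lemma (Appendix). Section 5 gives applications. We use Gordin's corrector [6], Hoeffding's convexity argument [7], Lindeberg's replacement method, and the telescoping of conditional expectations found in Rio [13] and in [2].

## 2. Exponential bounds

Let $(\mathcal M_i)_{0\le i\le n}$ be a filtration to which $(X_i)$ is adapted, with $\mathcal M_0$ trivial.

**Definition 1** ([1]). For $i\le k$, let
$$\tau_{i,k}=\tau_{\mu,p,\infty}(\mathcal M_i,X_k)=\big\|\,\|F_{X_k|\mathcal M_i}-F\|_{p,\mu}\big\|_\infty .$$
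Put
$$\Lambda_i=\sum_{k=i+1}^n\tau_{i,k},\qquad L=L(p,n,\mu)=\sum_{i=1}^n(1+2\Lambda_i)^2 .$$

By Jensen's inequality $\tau_{i,k}$ is nondecreasing in $i$. Note also that $\Lambda_0=\Lambda_n=0$.

**Theorem 1.** *There is a universal constant $K$ such that, for any equidistributed adapted $(X_i)_{1\le i\le n}$, any probability measure $\mu$, any $1\le p\le\infty$ and any $x>0$,*
$$\mathbb P(\sqrt nD_{p,n}(\mu)\ge x)\le K\exp\Big(-\frac{2nx^2}{L(p,n,\mu)}\Big).\tag{2.1}$$

**Corollary 1.** *In the same setting, let $\tau(k)=\max_i\tau_{i,i+k}$ and $\Lambda=\sum_{k=1}^{n-1}\tau(k)$. Then*
$$\mathbb P(\sqrt nD_{p,n}(\mu)\ge x)\le eK\exp\Big(-\frac{2x^2}{1+8\Lambda}\Big).$$

**Proposition 1.** *Let $\mu$ be the Lebesgue measure on $[0,1]$. There are uniformly distributed $X_1,\dots,X_n$ and $x>0$ for which (2.1) with $K=2$ fails, for $p=\infty$ and for all sufficiently large finite $p$.*

**Remark 1.** In (1.2), $C(p,n,\mu)=\sum_i(\tau_{i,i}+\Lambda_i+\Lambda_{i-1})^2$. That inequality is homogeneous in $\mu$ and ignores the mass outside $\{0<F<1\}$, so we may take for $\mu$ a probability on this set. Then $\tau_{i,i}\ge1/2$, whence $L\le4C(p,n,\mu)$. Thus (2.1) improves the exponent of (1.2) by a factor at least $p-1$, and gives the exponent $nx^2/(2C(p,n,\mu))$ for $p<2$.

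When expressed through $\Lambda$, the exponent of [2, Cor. 3.2] is at most $x^2/(e(1+2\Lambda))$, which is smaller than that of Corollary 1. On the other hand, the prefactors in [1, 2] are explicit. We do not treat the variant [1, (2.1)], which is stated in terms of martingale increments.

**Remark 2.** Neither factor 2 in the exponent can be improved. For the one in the numerator, take iid variables. For the one in $1+2\Lambda_i$, take the symmetric stationary Markov chain on $\{0,1\}$ with correlation $\varrho>0$, and $\mu=\delta_0$. Then $\Lambda\to\Lambda_\infty=\varrho/(2-2\varrho)$, and $\sqrt n(F_n(0)-F(0))$ is asymptotically normal with variance $(1+4\Lambda_\infty)/4$. Now let $\varrho\to0$.

From now on $C,c$ are positive universal constants whose values may change. We write $\|\cdot\|=\|\cdot\|_{p,\mu}$, $\langle f,g\rangle=\mu(fg)$ and $\mathbb E_i=\mathbb E(\cdot|\mathcal M_i)$. The supremum norm is $|\cdot|_\infty$, and $p'$ is the conjugate exponent of $p$. Put
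$$\varepsilon(a)=\mathbf 1_{a\le\cdot}-\tfrac12,\qquad d=\tfrac12-F,\qquad \varepsilon_i=\varepsilon(X_i),\qquad Z_i=\varepsilon_i+d,$$
$$S_i=\sum_{k\le i}Z_k,\qquad g_i=\sum_{k>i}\mathbb E_iZ_k,\qquad b_i=\tfrac12+\Lambda_i .$$
Then
$$\|g_i\|\le\Lambda_i,\qquad\|\varepsilon_i+g_i\|\le b_i,\qquad\mathbb E_{i-1}(\varepsilon_i+g_i)=g_{i-1}-d.\tag{2.2}$$
Using the quantile function $q$ of $\mu$, we identify functions on $(\mathbb R,\mu)$ with functions on $]0,1[$ equipped with Lebesgue measure.

**Lemma 1.** *Let $40\le p<\infty$, $0<\lambda\le4$ and $\theta=\lambda\sqrt L\ge7$. There is a deterministic partition of $]0,1[$ into $N\le\theta^{110}$ intervals whose averaging operator $\Pi$ satisfies*
$$\mathbb P(\|S_n\|>\|\Pi S_n\|+C/\lambda)\le\exp(-\theta^2).$$

In the next two propositions, the $\tau_{i,k}$ with $i\ge1$ may be replaced by any upper bounds that are nondecreasing in $i$, with $\Lambda_i$ and $L$ defined accordingly.

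**Proposition 2.** *Let $1\le p<\infty$ and $0<\lambda\le4$, and let $N\le\infty$ be the cardinality of the support of $\mu$. Then*
$$\log\mathbb E\,e^{\lambda\|S_n\|}\le C\min(p,\log2N)+\frac{\lambda^2L}8-c\Big(\lambda^2\sum_i\Lambda_i^2+n\lambda^4\Big).$$

Let $U(t)=e^t/\cosh(t/10)$. This function is increasing, $0.8\,U\le U''\le1.21\,U$, and $|U^{(k)}|\le CU$ for $k\le4$.

**Proposition 3.** *There is a universal $\theta_0$ with the following property. Assume that the $X_i$ take values in $\{1,\dots,N+1\}$ and that $\mu$ has support $\{1,\dots,N\}$. Let $0<\lambda\le4$ and $\theta=\lambda\sqrt L\ge\theta_0$. If $N\le\theta^{110}$ and $40\le p\le\theta^2\log\theta$, then for any real $x$,*
$$\mathbb E\,U(\lambda(\|S_n\|-x))\le C\exp(\theta^2/8-\lambda x).$$

*Proof of Theorem 1.* The norms increase with $p$ to the $\mathbb L^\infty(\mu)$-norm, so it suffices to treat $p<\infty$. We must show that $\mathbb P(\|S_n\|\ge x)\le K\exp(-2x^2/L)$ for $0<x\le n$.

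Take $\lambda=4x/L\le4$ and $\theta=\lambda\sqrt L$. Then $\lambda x=\theta^2/4$ and $2x^2/L=\theta^2/8$. For $p\le40$, apply Proposition 2 and Markov's inequality. For bounded $\theta$ there is nothing to prove. So let $p>40$, let $\theta$ be large, and let $I_1<\dots<I_N$ be the intervals of Lemma 1.

Put $p^*=\min(p,\theta^2\log\theta)$. Let $\mu^*$ be the probability on $\{1,\dots,N\}$ with weights proportional to $|I_j|^{p^*/p}$. Set $\varrho=N^{1/p^*}$ if $p^*<p$, and $\varrho=1$ otherwise, so that $\varrho\le1+C\theta^{-2}$. Comparing the $\ell^p$ and $\ell^{p^*}$ norms on $\mathbb R^N$ gives, for step functions $y$,
$$\varrho^{-1}\|y\|\le\|y\|_{p^*,\mu^*}\le\varrho\|y\|.$$
Hence
$$\mathbb P(\|S_n\|\ge x)\le e^{-\theta^2}+C\,\mathbb E\,U\big(\lambda(\|\Pi S_n\|_{p^*,\mu^*}-x)\big).$$

Take independent variables $\Theta_{ij}$, uniform on $I_j$ and independent of $\mathcal M_n$. Define $\tilde X_i\in\{1,\dots,N+1\}$ by requiring that $\tilde X_i\le j$ if and only if $X_i\le q(\Theta_{ij})$. Enlarge $\mathcal M_i$ by the $\Theta_{lj}$ with $l\le i$. The coefficients of $(\tilde X_i)$ for $(p^*,\mu^*)$ are at most $\varrho\tau_{i,k}$, and using these bounds increases $\theta^2$ by at most $C$. Moreover $\mathbb E(\tilde S_n|\mathcal M_n)=\Pi S_n$ for the original $\mathcal M_n$. Jensen's inequality and Proposition 3 conclude the proof. □

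*Proof of Corollary 1.* Split the indices into residue classes modulo $m=\max(1,\lceil2\Lambda\rceil)$, and discard the empty classes. Since $\tau$ is nonincreasing, $\sum_l\tau(lm)\le\Lambda/m$. Let $Y_j$ be the norm of the sum of the $Z_i$ over the $j$-th class, divided by $\sqrt{n_j}(1+2\Lambda/m)$, where $n_j$ is the size of the class. Theorem 1 gives $\mathbb P(Y_j\ge t)\le Ke^{-2t^2}$.

As $\sum_j\sqrt{n_j}\le\sqrt{nm}$ and $m(1+2\Lambda/m)^2\le1+8\Lambda$, we have $\|S_n\|\le\sqrt{n(1+8\Lambda)}\,Y$ for a convex combination $Y$ of the $Y_j$. For $t\ge1/2$,
$$\mathbb P(Y\ge t)\le4t\max_j\mathbb E\Big(Y_j-t+\frac1{4t}\Big)_+\le4tK\int_{t-1/(4t)}^\infty e^{2t^2-4ts}\,ds=eKe^{-2t^2}.$$
For $t<1/2$ this bound is trivial. □

*Proof of Proposition 1.* Fix $x,s>0$ and put $\sigma=s/x$. Let $n=k+2l$, where $k\to\infty$ and $2l/k\to\sigma^2$. Take $X_1,\dots,X_k$ iid uniform. If $|S_k|_\infty>x\sqrt k$, complete the sample with $l$ independent pairs $(V,1-V)$, with $V$ uniform. Otherwise complete it with iid uniform variables. For the natural filtration, $\Lambda_i\le1$ at the first index of each pair and $\Lambda_i=0$ elsewhere. So $L\le k+10l$ for every $p$, and
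$$\limsup_k\,2\exp(-2kx^2/L)\le2e^{-2x^2}e^{10s^2}.\tag{2.3}$$

In the first case, evaluate $S_n$ at a point where $|S_k|$ is within 1 of its supremum. The conditional variance of $S_n-S_k$ there is at most $l/4$. In the second case, do the same on $[1/4,3/4]$. The conditional variance is then at least $3l/8$.

Let $D$ and $D_*$ be the suprema of the modulus of a Brownian bridge over $[0,1]$ and over $[1/4,3/4]$, and let $\xi$ be an independent standard normal variable. Donsker's theorem and the central limit theorem for bounded summands give
$$\liminf_k\mathbb P(|S_n|_\infty>x\sqrt k)\ge\mathbb P\Big(D>x+\frac{\sigma\xi_-}{\sqrt8}\Big)+\mathbb P\Big(D_*>x-\frac{\sqrt3\,\sigma\xi_+}4\Big)-\mathbb P(D>x).$$
The tails of $D$ and $D_*$ at $y\to\infty$ are both equivalent to $2e^{-2y^2}$, by Kolmogorov's formula and by Borell's inequality outside $[1/4,3/4]$. Divide the right-hand side by $2e^{-2x^2}$ and let $x\to\infty$. By Fatou's lemma, the lower limit is at least
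$$\mathbb Ee^{-\sqrt2s\xi_-}+\mathbb Ee^{\sqrt3s\xi_+}-1=1+\frac{\sqrt3-\sqrt2}{\sqrt{2\pi}}\,s+O(s^2).$$
This exceeds $e^{10s^2}$ for small $s$. In view of (2.3), we choose $s$, then $x$, then $k$. Monotone convergence extends the strict inequality to large finite $p$. □

## 3. The Laplace transform

We first keep track of what is lost in Hoeffding's lemma.

**Lemma 2.** *There is $c_0\in\,]0,1/32]$ such that, for any variable $\eta$ with values in $[-b,b]$ and mean $\bar\eta$, and any $\lambda>0$,*
$$\log\mathbb E\exp\big(\lambda(\eta-\bar\eta)+c_0\lambda^2(b^2-\eta^2+\bar\eta^2)\big)\le t^2/2-c_0\min(t^2,t^4),\qquad t=\lambda b.$$

*Proof.* If $t>8$, the left-hand side is at most $2t+2c_0t^2$, which suffices. Let $t\le8$ and $a=\bar\eta/b$. The function $v\mapsto\exp(v-c_0v^2)$ is convex on $[-8,8]$. So the left-hand side is at most $t^2/2-\varphi(t)+c_0a^2t^2$, where
$$\varphi(t)=t^2/2+at-\log(\cosh t+a\sinh t).$$
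We have $\varphi(0)=\varphi'(0)=0$ and
$$\varphi''(s)=\Big(\frac{a+\tanh s}{1+a\tanh s}\Big)^2\ge\frac{(a+\tanh s)^2}4 .$$
The mean of $(a+\tanh s)^2$ over $[0,t/2]$ is at least $ct^2$, by considering the variance of $\tanh s$. It is also at least $a^2/2-t^2$. Hence $\varphi(t)\ge c(a^2t^2+t^4)$. □

Next we smooth the norm. Put $\kappa=c_0\lambda/8000$, and let $s\ge0$ be a bounded function with $\|s\|\ge p/\kappa$. For bounded $y$, define
$$\Phi(y)=\big\|s+\sqrt{\kappa^{-2}+y^2}\big\|,\qquad w=\frac{s+\sqrt{\kappa^{-2}+y^2}}{\Phi(y)},\qquad\sigma=\frac y{\sqrt{\kappa^{-2}+y^2}}.$$
The function $\Phi$ is convex. Its gradient is $f_y=\sigma w^{p-1}$, and $\|f_y\|_{p'}\le1$.

**Lemma 3.** *Let $|z|_\infty\le1$ and $Q=\langle f_{y+z}-f_y,z\rangle$. Then $Q\le80\kappa$. If $h$ is bounded, $\|h\|\le b$ and $1/2\le b\le1/(80\kappa)$, then*
$$|\langle f_{y+z}-f_y,h\rangle|\le Q/2+40\kappa\,(b^2-\langle f_y,h\rangle^2).$$

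*Proof.* Write $f=f_y$, $D=b^2-\langle f,h\rangle^2$ and $\nu=w^p\mu$. The Hessian of $\Phi$ is the sum of two nonnegative forms,
$$H^1[z,h]=\mu\Big(\frac{(1-\sigma^2)w^{p-1}zh}{\sqrt{\kappa^{-2}+y^2}}\Big),\qquad H^2[z,h]=\frac{p-1}\Phi\,\nu(AB),$$
where $A=\sigma z/w-\langle f,z\rangle$ and $B=\sigma h/w-\langle f,h\rangle$ are centered under $\nu$. First,
$$|H^1[z,h]|\le2\kappa\,\mu\big((1-|\sigma|)w^{p-1}|h|\big)\le2\kappa(b-|\langle f,h\rangle|)\le4\kappa D.$$

If $p\ge2$, then $\nu(B^2)\le D$ and $(p-1)/\Phi\le\kappa$. Hence $|H^2[z,h]|\le H^2[z,z]/4+\kappa D$.

If $1<p<2$, we use $\nu(|\sigma h/w|^p)\le b^p$. Taylor's formula for $|\cdot|^p$ at $\langle f,h\rangle$ gives
$$D\ge b^{2-p}(b^p-|\langle f,h\rangle|^p)\ge\frac{p-1}2\,\nu\Big(\frac{B^2\,b}{b+|B|}\Big)\ge\frac{p-1}4\,\nu\big(\min(B^2,b|B|)\big).$$
Since $\kappa\Phi\ge1$ and $|A|\le2\kappa\Phi$, we have $|AB|\le A^2/4+4\kappa\Phi\min(B^2,b|B|)$. Hence $|H^2[z,h]|\le H^2[z,z]/4+16\kappa D$.

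In all cases, therefore,
$$|D^2\Phi[z,h]|\le D^2\Phi[z,z]/4+20\kappa D.$$
Integrate this along the segment from $y$ to $y+z$. With $M=\max_{0\le t\le1}|\langle f_{y+tz}-f_y,h\rangle|$, we get $M\le Q/4+20\kappa(D+2bM)$, which proves the second claim. The choice $h=z$, $b=1$ gives the first. □

*Proof of Proposition 2.* Let $f_i=f_{S_i}$, and put
$$Y_i=\Phi(S_i)+\langle f_i,g_i-2d\rangle,\qquad\eta_i=\langle f_{i-1},\varepsilon_i+g_i\rangle,\qquad\bar\eta_{i+1}=\langle f_i,g_i-d\rangle,\qquad D_i=b_i^2-\eta_i^2.$$
By (2.2), $\mathbb E_{i-1}\eta_i=\bar\eta_i$. Also,
$$\tfrac14-\langle f_{i-1},\varepsilon_i\rangle^2\le D_i.\tag{3.1}$$
Convexity gives $\Phi(S_i)-\Phi(S_{i-1})\le\langle f_i,Z_i\rangle$. Using $-d=\varepsilon_i-Z_i$, we obtain
$$Y_i-Y_{i-1}\le\eta_i-\bar\eta_i+\langle f_i-f_{i-1},(\varepsilon_i+g_i)+\varepsilon_i-Z_i\rangle.\tag{3.2}$$
Let $W_i=\lambda Y_i-c_0\lambda^2\bar\eta_{i+1}^2/2$. We claim that
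$$\log\mathbb E_{i-1}e^{W_i-W_{i-1}}\le\lambda^2b_i^2/2-c\lambda^2(\Lambda_i^2+\lambda^2).\tag{3.3}$$

If $t=\lambda b_i>100$, then (3.2) gives $W_i-W_{i-1}\le6t+c_0t^2/2\le t^2/4$. This implies (3.3), because $\lambda\le8b_i$.

Let $t\le100$. Apply Lemma 3 with $z=Z_i$, once to $h=\varepsilon_i+g_i$ and once to $h=\varepsilon_i$. The terms in $Q$ cancel in (3.2), and (3.1) yields
$$Y_i-Y_{i-1}\le\eta_i-\bar\eta_i+80\kappa D_i.$$
Thus $W_i-W_{i-1}\le A-B$, where
$$A=\lambda(\eta_i-\bar\eta_i)+c_0\lambda^2(D_i+\bar\eta_i^2),\qquad B=\tfrac12c_0\lambda^2(D_i+\bar\eta_i^2+\bar\eta_{i+1}^2).$$
Both are bounded by a universal constant and $B\ge0$, so $\log\mathbb E_{i-1}e^{A-B}\le\log\mathbb E_{i-1}e^A-c\,\mathbb E_{i-1}B$. By Lemma 2, the left-hand side of (3.3) is at most $t^2/2-c\lambda^2\Sigma$, with
$$\Sigma=\lambda^2b_i^4+b_i^2-\operatorname{Var}_{i-1}\eta_i+\mathbb E_{i-1}\bar\eta_{i+1}^2 .$$
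By Lemma 3, $|\bar\eta_{i+1}-\langle f_{i-1},g_i-d\rangle|\le200\kappa b_i^2\le\lambda b_i^2$. So the conditional standard deviation of $\langle f_{i-1},g_i\rangle$ is at most $2\sqrt\Sigma$, and that of $\eta_i$ is at most $1/2+2\sqrt\Sigma$. It follows that $b_i\le1/2+3\sqrt\Sigma$, that is, $\Sigma\ge\Lambda_i^2/9$. As $\Sigma\ge\lambda^2/16$ too, (3.3) is proved.

Since $g_0=g_n=0$, iterating (3.3) gives
$$\log\mathbb Ee^{\lambda(\Phi(S_n)-\Phi(0))}\le C+\lambda^2L/8-c\Big(\lambda^2\sum_i\Lambda_i^2+n\lambda^4\Big).$$
With $s\equiv p/\kappa$, we have $\Phi(y)-\Phi(0)\ge\|y\|-(p+1)/\kappa$.

If $p\ge\log2N$, let $\mu_j$ be the weights of $\mu$ and take instead $s_j=p\kappa^{-1}\mu_j^{-1/p}$. Pairing with the dual vector of $|y|$, and using that the $\ell^1$ norm dominates the $\ell^{p'}$ norm, gives $\Phi(y)\ge\|y\|+p/\kappa$. Since $\Phi(0)\le(pN^{1/p}+1)/\kappa$, we get $\Phi(y)-\Phi(0)\ge\|y\|-(1+2\log N)/\kappa$. □

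## 4. Comparison with independent variables

In this section we prove Proposition 3. Since $U(t)\le e^t$, Proposition 2 already gives the result unless
$$\lambda^2\sum_i\Lambda_i^2+n\lambda^4\le C\log\theta,\tag{4.1}$$
which we assume from now on. We take $\theta$ large. The notation $\tilde O(a)$ means bounded in modulus by $Ca(\log\theta)^C$, and $o(1)$ is uniform as $\theta\to\infty$. From (4.1) and $\sqrt L\le\sqrt n+2(\sum\Lambda_i^2)^{1/2}$, we get
$$n\le L\le2n,\qquad\lambda=\tilde O(1/\theta),\qquad\lambda\Lambda_i=\tilde O(1),\qquad\lambda^2\sum_i\Lambda_i=\tilde O(\theta).\tag{4.2}$$
Put
$$r=\frac{\lambda n}{64},\qquad\beta=\frac pr,\qquad\delta=\frac{(\log\theta)^4}p,\qquad m=\lceil\sqrt\theta\rceil,\qquad v_i=\sum_{k>i}\Lambda_k .$$
Then $\beta=\tilde O(\lambda)$, $\beta\delta=\tilde O(\lambda\theta^{-2})$, $(\lambda+\beta)m=o(1)$ and $\theta^2\delta\ge(\log\theta)^3$.

Let $P$ be the law of $X_1$. Let $(X_k')$ be iid with law $P$ and independent of $\mathcal M_n$, and put $T_i=\sum_{k=i+1}^n(\varepsilon(X_k')+d)$. For $l\le0$ we set $S_l=0$, $\mathcal M_l=\mathcal M_0$ and $\tau_{l,k}=0$.

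Let $u_i$ be the convolution of $t\mapsto U(\lambda(t-x))$ with the centered normal law of variance $v_i$. Then, for $k\le4$,
$$0.8\lambda^2u_i\le u_i''\le1.21\lambda^2u_i,\qquad|u_i^{(k)}|\le C\lambda^ku_i,\qquad u_i(t)\le e^{\lambda(t-x)+\lambda^2v_i/2}.\tag{4.3}$$

### 4.1. Localization

For $y\ne0$, write $w(y)=y/\|y\|$. Call an index $j$ *heavy* if $\mu_j|w_j(y)|^p\ge\theta^{-120}$, and *light* otherwise. The light indices contribute at most $\theta^{-10}$ to $\|w\|^p=1$.

We say that $y$ is *regular* if $3r\le\|y\|\le\lambda L$ and if, when $\delta<10^{-3}$, the following two conditions also hold.

* There is a sign $\varsigma$ such that $|w_j(y)-\varsigma|\le C\delta$ and $\mu_j^{1/p}\ge1/2$ for all heavy $j$.
* If $j_-$ and $j_+$ are the smallest and largest heavy indices, then $J=\,]j_-,j_+]$ satisfies $P(J)\le C\delta$.

When $\delta\ge10^{-3}$ we put $J=\emptyset$.

**Lemma 4.** *Let $1\le i<n$ and $y^0=S_{i-m}+T_{i+1}$. Then*
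$$\mathbb E\big(e^{\lambda\max(\|y^0\|,2r)}\mathbf 1_{y^0\text{ not regular}}\big)\le\exp\big(\theta^2/8-\lambda^2v_i/2-(\log\theta)^2\big).$$

*Proof.* The vector $y^0$ is the sum associated with a sample of size $n'\in[n/2,n]$, whose constant $L$ is at most $L'=L-4v_i\ge n$. In this proof, $X_l$, $\varepsilon_l$, $g_l$ and $b_l$ refer to that sample.

The event $\|y^0\|<3r$ contributes at most $e^{3\lambda^2n/64}$. By Proposition 2 applied with $2\lambda$, the event $\|y^0\|>\lambda L$ contributes at most $\theta^Ce^{-\theta^2/2}$. Both are negligible. It remains to treat the case $\delta<10^{-3}$ and $3r\le\|y^0\|\le\lambda L$.

Let $\alpha_j=\mu_j^{1/p}$. Consider the at most $4N^2$ linear forms
$$\langle f,y\rangle=(\pm\alpha_jy_j\pm\alpha_ky_k)/2,\qquad j\le k,$$
all of which have norm at most 1. With $\eta_l=\langle f,\varepsilon_l+g_l\rangle$ and $\bar\eta_l=\langle f,g_{l-1}-d\rangle$, put $V_f=\sum_l(b_l^2-\eta_l^2+\bar\eta_l^2)$. Iterating Lemma 2 gives
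$$\mathbb E\exp(\lambda\langle f,y^0\rangle+c_0\lambda^2V_f)\le e^{\lambda^2L'/8}.$$
Call $f$ heavy if $j,k$ are heavy and the signs are those of $y_j^0,y_k^0$. In that case $\langle f,y^0\rangle\ge\theta^{-120/p}\|y^0\|$. So the event that $V_f>n\delta$ for some heavy $f$ contributes at most
$$4N^2\exp\big(\lambda^2L'/8+120\,\theta^2(\log\theta)/p-c_0\theta^2\delta/2\big),$$
which is also negligible.

We finally show that $y^0$ is regular if $V_f\le n\delta$ for all heavy $f$. By (4.1), $\sum\Lambda_l^2\le n\delta$. Arguing as for (3.1), we then have
$$\sum_l\big(\tfrac14-\langle f,\varepsilon_l\rangle^2\big)\le n\delta,\qquad\langle f,d\rangle^2\le8\delta .$$
With $j=k$, this gives $\alpha_j^2\ge1-8\delta$ and $F(j)\ge0.4$. Since $\theta^{-120/p}\le\alpha_j|w_j|\le1$, it also gives $|w_j|=1+O(\delta)$.

Let $j<k$ be heavy. If the signs differ, each $X_l\le j$ contributes at least $3/16$ to the sum above. There are thus at most $6n\delta$ such observations, and $y_j^0\le-n/10$. This contradicts $|y_j^0|\le2\lambda L=o(n)$. So the signs agree, and now each $X_l\in\,]j,k]$ contributes at least $3/16$. Therefore
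$$n'P(]j,k])\le6n\delta+|y_k^0-y_j^0|\le Cn\delta .$$
This proves that $y^0$ is regular. □

### 4.2. Second differences

For a function $\phi$ on $\{1,\dots,N+1\}$, put
$$\nabla\phi(j)=\frac{\phi(j)-\phi(j+1)}{\mu_j},\qquad|\phi|_*=\|\nabla\phi\|_{p'}.$$
Then $\phi(X_k)-P\phi=\langle\nabla\phi,Z_k\rangle$. If $G$ is smooth and $\zeta_{j,t}=t\varepsilon(j)+(1-t)\varepsilon(j+1)$, then
$$\nabla[G(y+\varepsilon(\cdot))](j)=\int_0^1\mu_j^{-1}\partial_jG(y+\zeta_{j,t})\,dt.\tag{4.4}$$
The gradient of the norm is $f(y)=\operatorname{sign}(w)|w|^{p-1}$, and
$$Df_j(y)[z]=\frac{p-1}{\|y\|}\,|w_j|^{p-2}\big(z_j-w_j\langle f,z\rangle\big).\tag{4.5}$$

Suppose that $\|y^0\|\ge r/2$. On the cube $|y-y^0|_\infty\le m+1$ we have
$$|w_j(y)|\le\bar w_j:=\frac{|y_j^0|+m+1}{\|y^0\|-m-1},\qquad\|\bar w\|^p\le(1+Cm/r)^p\le C.$$
Let $E=\bar w^{p-1}+\bar w^{p-3}$, so that $\|E\|_{p'}\le C$. By (4.5) and one more differentiation, on this cube and for directions bounded by 1 in supremum norm,
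$$|D^kf_j|\le C\beta^kE_j,\qquad k=0,1,2.\tag{4.6}$$

**Lemma 5.** *Let $y^0$ be regular, with interval $J$, and let $|y-y^0|_\infty\le m$. Put $\rho=\|y\|$, $u=u_i$ and $\rho(a,a')=\|y+\varepsilon(a)+\varepsilon(a')\|$. There are a function $\psi$ and a number $\Delta\in[0,1]$ with the following properties.*

1. *We have $u(\rho(a,a'))=u''(\rho)\psi(a)\psi(a')+H^1(a)+H^1(a')+H^2(a,a')$, where*
$$|H^2(a,\cdot)|_*\le Cu(\rho)\big(\lambda^4+\lambda\beta(\delta+\mathbf 1_J(a))\big).$$
2. *Let $B=\max(1,|\psi|_*)$. Let $R$ and $h$ be the length and the midpoint of the smallest interval containing the range of $\psi-P\psi$. Then*
$$B\le1+\tilde O(\lambda),\qquad RB\le1-\Delta/4+\tilde O(\lambda^2),$$
$$\iint u''(\rho(a,a'))P(da)P(da')\ge u''(\rho)\big(1-C\lambda(|h|+\Delta)-\tilde O(\lambda^2)\big).$$

*Proof.* Put $\omega(a)=\|y+\varepsilon(a)\|-\rho$ and $\Omega(a,a')=\rho(a,a')-\rho-\omega(a)-\omega(a')$. Then $|\omega|\le1/2$. By (4.4) and (4.6), $|\omega|_*\le C$ and $|\Omega|\le C\beta$. We claim that
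$$\sup_{a'}|\Omega(a,a')|+|\Omega(a,\cdot)|_*\le C\beta(\delta+\mathbf 1_J(a)).\tag{4.7}$$
By (4.4), it suffices to bound by the right-hand side the $\mathbb L^{p'}$-norm of $j\mapsto\sup|Df_j[\varepsilon(a)]|$, the supremum being over the cube. This follows from (4.6) if $a\in J$ or $\delta\ge10^{-3}$.

Otherwise $z=\varepsilon(a)$ takes a constant value $z_0$ on the heavy indices of $y^0$. As $\theta^{-10/p}\ge1/2$, we have $\|\bar w\mathbf 1_{\rm light}\|\le\theta^{-10/p}(1+Cm/r)$. Hence $\|E\mathbf 1_{\rm light}\|_{p'}$ and $\|\bar w\mathbf 1_{\rm light}\|^p$ are at most $C\theta^{-9}\le\delta$. Throughout the cube, $w_j=\varsigma+O(\delta)$ for heavy $j$, because $m/r\le\delta$. Since $\langle f,w\rangle=1$, it follows that $\langle f,z\rangle=\varsigma z_0+O(\delta)$. By (4.5),
$$|Df_j[z]|\le C\beta\big(\delta+\mathbf 1_{\rm light}(j)\big)E_j,$$
and (4.7) is proved.

*Item 1.* Take
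$$\psi=\frac{u'(\rho+\omega)-u'(\rho)}{u''(\rho)},\qquad H^1=u(\rho+\omega).$$
By (4.7), replacing $\rho(a,a')$ by $\rho+\omega(a)+\omega(a')$ inside $u$ produces an error whose seminorm in $a'$ is at most $Cu(\rho)\lambda\beta(\delta+\mathbf 1_J(a))$. What remains of $H^2$ is $\Xi(\omega(a),\omega(a'))$, for a function $\Xi(s,t)$ such that $\partial_t\Xi(0,t)=0$ and
$$\partial_s\partial_t\Xi=u''(\rho+s+t)-\frac{u''(\rho+s)u''(\rho+t)}{u''(\rho)}=O(\lambda^4u(\rho)).$$
The last estimate holds because $(\log u'')''=O(\lambda^2)$. This proves item 1.

*Item 2.* Write $f=f(y)$, $w=w(y)$, $\nu=|w|^p\mu$ and $\Delta=1-|\mu(f)|$. We have $\psi(a)=\Psi(y+\varepsilon(a))$, where $\Psi=(u'(\|\cdot\|)-u'(\rho))/u''(\rho)$. Expand the integrand of (4.4) at $y$ and use (4.6). This gives
$$\nabla\psi=f+f^{(1)}+f^{(2)},\qquad\|f^{(2)}\|_{p'}=\tilde O(\lambda^2),$$
where $f^{(1)}=\nabla\psi_2$ and $\psi_2(a)=\frac12D^2\Psi(y)[\varepsilon(a),\varepsilon(a)]$. As $\varepsilon(1)=-\varepsilon(N+1)$,
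$$\mu(f^{(1)})=\psi_2(1)-\psi_2(N+1)=0.$$

By (4.5), $f^{(1)}=vf$ with $|v|\le\tilde O(\lambda)(1+1/|w|)$. Since $\nu(w^{-2})\le1$, we have $\nu(v^2)=\tilde O(\lambda^2)$. Furthermore $\nu(v/w)=\mu(f^{(1)})=0$, and $\nu((1\mp1/w)^2)\le2\Delta$ for one choice of sign. By the Cauchy-Schwarz inequality, $|\nu(v)|\le\tilde O(\lambda)\sqrt\Delta$. As $p'\le2$,
$$\|f+f^{(1)}\|_{p'}=\|1+v\|_{\mathbb L^{p'}(\nu)}\le\|1+v\|_{\mathbb L^2(\nu)}\le1+\tilde O(\lambda)\sqrt\Delta+\tilde O(\lambda^2).$$
Hence $B\le1+\tilde O(\lambda)$ and $B\le1+\Delta/8+\tilde O(\lambda^2)$.

The total variation of $\psi$ is at most $B$, and $|\psi(1)-\psi(N+1)|=1-\Delta+\tilde O(\lambda^2)$. Therefore $R\le(B+1-\Delta)/2+\tilde O(\lambda^2)$, which gives the bound on $RB$.

Finally, $\psi(a)=\langle f,\varepsilon(a)\rangle+\tilde O(\lambda)$. So $|\psi|\le1/2+\tilde O(\lambda)$, and the values of $\psi$ at $1$ and $N+1$ are $\pm(1-\Delta)/2+\tilde O(\lambda)$, with opposite signs. It follows that $|P\psi|\le|h|+\Delta+\tilde O(\lambda)$. Since $\rho(a,a')-\rho=\psi(a)+\psi(a')+\tilde O(\lambda)$, the last inequality of the lemma follows by expanding $u''$ at $\rho$. □

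### 4.3. Proof of Proposition 3

Let $\chi$ be a smooth convex function, equal to $3r/2$ on $[0,r]$ and to the identity on $[2r,\infty[$, with $\chi''\le C/r$. Put
$$G_i=u_i(\chi(\|\cdot\|)),\qquad A_i=\mathbb EG_i(S_i+T_i).$$
Since $\chi(t)\ge t$ and $v_n=0$, it suffices to bound $A_n$.

*The initial value.* By (1.1), $\mathbb P(\|T_0\|\ge t)\le2e^{-2t^2/n}\le2e^{-\lambda t+\lambda^2n/8}$. Hence
$$A_0\le u_0(2r)+2e^{\lambda^2n/8}\int_{\mathbb R}u_0'(t)e^{-\lambda t}\,dt\le C\exp\big(-\lambda x+\lambda^2n/8+\lambda^2v_0/2\big),\tag{4.8}$$
because $\int U'(t)e^{-t}dt<\infty$.

*Telescoping.* Fix $k\le n$. For an $\mathcal M_i$-measurable function $\phi$, let
$$\Gamma_i\phi=\sum_{i<l\le k}(\mathbb E_i\phi(X_l)-P\phi),\qquad\text{so that}\qquad|\Gamma_i\phi|\le\Lambda_i|\phi|_*.$$
Let $\mathbb E'$ denote integration over $(X_l')$, and put $\phi_i(a)=\mathbb E'G_i(S_{i-1}+T_i+\varepsilon(a)+d)$. This function is $\mathcal M_{i-1}$-measurable, and
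$$A_i-A_{i-1}=\mathbb E(\Gamma_{i-1}\phi_i-\Gamma_i\phi_i)-N_i,\qquad N_i=\mathbb E(G_{i-1}-G_i)(S_{i-1}+T_{i-1}).$$
The variable integrated in $N_i$ is nonnegative, by convexity of $U$. As $\Gamma_0=\Gamma_k=0$,
$$A_k\le A_0+\sum_{i=1}^{k-1}\big(\mathbb E\Gamma_i(\phi_{i+1}-\phi_i)-N_i\big).\tag{4.9}$$

Fix $i<k$; we may assume $\Lambda_i>0$. Put $y=S_{i-1}+T_{i+1}+2d$ and $y^0=S_{i-m}+T_{i+1}$, so that $|y-y^0|_\infty\le m$. With $H_l(a,a')=G_l(y+\varepsilon(a)+\varepsilon(a'))$, we have
$$\phi_{i+1}-\phi_i=\mathbb E'\Big(H_{i+1}(X_i,\cdot)-\int H_i(a,\cdot)P(da)\Big).$$
We now condition on $T_{i+1}$. The functions $H_l$ are constant if $\|y\|<r-1$. Otherwise (4.3), (4.4), (4.6) and the heat equation give
$$|(H_{i+1}-H_i)(a,\cdot)|_*\le C\lambda^3\Lambda_{i+1}G_i(y),\qquad|H_i(a,\cdot)-H_i(a',\cdot)|_*\le\tilde O(\lambda^2)G_i(y).\tag{4.10}$$
By Lemma 4, the event where $y^0$ is not regular thus contributes to the $i$-th term of (4.9) at most
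$$\tilde O(\lambda^2)\Lambda_i\exp\big(\theta^2/8-\lambda x-(\log\theta)^2\big).\tag{4.11}$$

*The main term.* Let $y^0$ be regular. Then $\chi$ acts as the identity on the cube, and Lemma 5 applies. The terms $H^1$ disappear. The product term contributes $u_i''(\rho)z\gamma$, where
$$z=\psi(X_i)-P\psi,\qquad\gamma=\Gamma_i\psi.$$
We have $|z-h|\le R/2$, $|h|\le R/2$ and $|\gamma|\le B\Lambda_i$. With $\alpha=2B\Lambda_i/(R+2B\Lambda_i)$,
$$z\gamma\le RB\Lambda_i/2+\alpha h(z+\gamma-h).$$
Indeed, it suffices to check this at the four corners of the rectangle in $(z,\gamma)$. At two of them there is equality, and at the other two the left-hand side is nonpositive and the right-hand side is nonnegative. Since $\mathbb E_{i-1}(z+\gamma)=\Gamma_{i-1}\psi$, we obtain
$$\mathbb E_{i-1}(z\gamma)\le\frac{\Lambda_i}2\big(1-\Delta/4+\tilde O(\lambda^2)\big)+\alpha\big(B\Lambda_{i-1}|h|-h^2\big).$$

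The heat equation also gives $u_{i-1}-u_i\ge\frac12\Lambda_i(1-C\lambda^2\Lambda_i)u_i''$. We subtract the corresponding part of $N_i$, using the last inequality of Lemma 5. The terms in $\Delta$ then have a nonpositive sum, and the difference is at most $u_i''(\rho)$ times
$$(C\lambda\Lambda_i+\alpha B\Lambda_{i-1})|h|-\alpha h^2+\tilde O(\lambda^2)(\Lambda_i+\Lambda_i^2)\le0.3\,\Lambda_{i-1}^2+\tilde O(\lambda^2)(\Lambda_i+\Lambda_i^2).$$
Here we maximized over $h$ and used $c\min(1,\Lambda_i)\le\alpha\le1$.

*The remainder $H^2$.* The interval $J$ is determined by $y^0$, and its endpoints satisfy $\mu_j^{1/p}\ge1/2$. Therefore
$$\mathbb P(X_i\in J\mid\mathcal M_{i-m},T_{i+1})\le C\delta+4\tau_{i-m,i}.$$
Since $\lambda m=o(1)$, the quantities $u_i(\rho)$, $u_i(\|y^0\|)$ and $G_i(S_{i-1}+T_{i-1})$ agree up to factors $1+o(1)$. The last one has mean at most $A_{i-1}$. So $H^2$ contributes at most $\tilde O(\lambda^2)\Lambda_i(\theta^{-2}+\tau_{i-m,i})A_{i-1}$.

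*Conclusion.* Collecting these bounds and the first one in (4.10), the $i$-th term of (4.9) is at most (4.11) plus $\pi_iA_{i-1}$, where
$$\pi_i=0.4\lambda^2\Lambda_{i-1}^2+\tilde O(\lambda^2)\Lambda_i\big(\theta^{-2}+\tau_{i-m,i}+\lambda\Lambda_i+\lambda\Lambda_{i+1}\big)$$
does not depend on $k$. By monotonicity of $\tau_{l,i}$ in $l$,
$$\sum_i\tau_{i-m,i}^2\le\frac1m\sum_l\sum_{i>l}\tau_{l,i}^2\le\frac1m\sum_l\Lambda_l^2.$$
Hence (4.1), (4.2) and the Cauchy-Schwarz inequality give $\sum_i\pi_i\le0.4\lambda^2\sum_i\Lambda_i^2+o(1)$. The discrete Gronwall lemma now yields
$$A_n\le C\Big(A_0+\tilde O(\theta)e^{\theta^2/8-\lambda x-(\log\theta)^2}\Big)\exp\Big(0.4\lambda^2\sum_i\Lambda_i^2\Big).$$
For the first term, use (4.8) and the identity $L/8=n/8+v_0/2+\sum_i\Lambda_i^2/2$. For the second, the last exponential is at most $\theta^C$ by (4.1). Thus $A_n\le C\exp(\theta^2/8-\lambda x)$. □

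## 5. Applications

### 5.1. Iterates of expanding maps

Let $T$ be a map of $[0,1]$ preserving a probability measure, and let $X_i=T^i$. Assume that, for every $h$ of bounded variation and every integrable $\sigma(X_i,i\ge k)$-measurable $Y$,
$$|\operatorname{Cov}(h(X_0),Y)|\le2a_k\|Y\|_1\|dh\|.$$
By [4, Lem. 4] (see also [1, Sect. 5.1]), the time-reversed sample satisfies $\tau(k)\le2a_k$ for $p=\infty$. Theorem 1 gives
$$\mathbb P\big(\sqrt n\sup_t|F_n(t)-F(t)|\ge x\big)\le K\exp\Big(-\frac{2x^2}{(1+4(a_1+\dots+a_{n-1}))^2}\Big).$$
In [1, (5.3)] the norm is that of $\mathbb L^2$, and the exponent is four times smaller.

### 5.2. Causal linear processes

Let $X_k=\sum_{j\ge0}a_j\xi_{k-j}$, with bounded iid innovations and $\sum|a_j|<\infty$. Assume that $X_0$ has a density bounded by $M$. By [1, (5.6)], $\tau(k)\le2M\|\xi_0\|_\infty\sum_{j\ge k}|a_j|$. Hence
$$\mathbb P\big(\sqrt n\sup_t|F_n(t)-F(t)|\ge x\big)\le K\exp\Big(-\frac{2x^2}{(1+4M\|\xi_0\|_\infty\sum_{j\ge1}(n\wedge j)|a_j|)^2}\Big).$$
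In [1, (5.8)] the supremum is outside the probability.

### 5.3. The Kantorovich distance

Let the $X_i$ take values in $[0,1]$, let $\mu$ be the Lebesgue measure on $[0,1]$, and let $p=1$. Then $D_{1,n}(\mu)$ is the Kantorovich distance between $F_n$ and $F$. Theorem 1 gives a sub-Gaussian bound at rate $\sqrt n$, uniformly in $n$, as soon as $\sum_k\tau(k)<\infty$. In terms of the same coefficients, the argument of [1, Rem. 2] requires $\sum_k\sqrt{\tau(k)}<\infty$.

## 6. Appendix: proof of Lemma 1

*A deterministic partition.* On $]0,1[$, put $\tilde F=F\circ q$ and $h=S_n+n\tilde F-\lfloor n\tilde F\rfloor$. Then $|h-S_n|\le1$ and $|h|\le n$. Moreover $h$ is nondecreasing on each of the at most $n+1$ intervals where $\lfloor n\tilde F\rfloor$ is constant.

Let $\varrho=e^{-p/n}$. Cut each such interval, with endpoints $a<b$, at the points
$$b-\varrho^k(b-a)\quad\text{and}\quad a+\varrho^k(b-a),\qquad1\le k\le n^2+1.$$
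Up to null sets, this gives a partition into $N_1\le10n^3$ intervals. Let $\Pi'$ be its averaging operator.

Let $J_k=\,]b-\varrho^k(b-a),\,b-\varrho^{k+1}(b-a)[$. By monotonicity, for $0\le k<n^2$,
$$\int_{J_k}h_+^p\le\varrho^{-1}\int_{J_{k+1}}(\Pi'h)_+^p.$$
The rest of $]a,b[$ contributes at most $n^p\varrho^{n^2}(b-a)\le b-a$ to $\int h_+^p$. The negative part is handled in the same way, starting from the other end. Therefore $\|h\|\le e^{1/n}\|\Pi'h\|+2\le\|\Pi'h\|+4$, and
$$\|S_n\|\le\|\Pi'S_n\|+6.$$
If $\theta>L^{1/36}$, then $N_1\le\theta^{110}$ and the lemma is proved. Assume from now on that $\theta\le L^{1/36}$.

*Dyadic merging.* Let $\tilde F_j$ be the average of $\tilde F$ on the $j$-th interval. At level $l$, merge the intervals according to the value of $\lceil2^l(\tilde F_j+j/N_1)/2\rceil$. This defines nested partitions into at most $2^l$ intervals, with averaging operators $\Pi_l$. We have $\Pi_{l_1}=\Pi'$ for some $l_1$ with $2^{l_1}\le40L^3$.

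Suppose that a cell $I$ of level $l$ splits into $I^-<I^+$. Let $\varphi_I(a)$ be the average of $\mathbf 1_{a\le q(\cdot)}$ over $I^+$ minus its average over $I^-$, multiplied by $\min(|I^-|,|I^+|)^{1/p}$. Then $0\le\varphi_I\le1$ and $\mathbb E\varphi_I(X_1)\le2^{1-l}$. Put $\zeta_i=\varphi_I(X_i)-\mathbb E\varphi_I(X_i)$ and $Y_I=\sum_i\zeta_i$. We have
$$\|\Pi_{l+1}S_n-\Pi_lS_n\|^p\le2\sum_I|Y_I|^p,\qquad\sum_i\zeta_i^2\le\sum_i|\zeta_i|\le|Y_I|+n2^{2-l}.\tag{6.1}$$
By Hölder's inequality, $\gamma_i=\sum_{k>i}\mathbb E_i\zeta_k$ satisfies $|\gamma_i|\le2\Lambda_i$.

*Moments of $Y_I$.* Since $b_{i+1}\ge b_i-1$ and $b_n=1/2$, we have $\max_ib_i\le CL^{1/3}$. If $|t|\max_ib_i\le1/4$, the mean value theorem for the logarithm gives
$$\exp(t\zeta_i-4t^2b_i|\zeta_i|)\,(1+t\gamma_i)\le1+t(\zeta_i+\gamma_i).$$
The conditional mean of the right-hand side given $\mathcal M_{i-1}$ is $1+t\gamma_{i-1}$. As $\gamma_0=\gamma_n=0$, iteration yields
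$$\mathbb E\exp\Big(tY_I-4t^2\sum_ib_i|\zeta_i|\Big)\le1.$$
By the Cauchy-Schwarz inequality and (6.1),
$$4t^2\sum_ib_i|\zeta_i|\le|tY_I|/2+2|t|^3L+4t^2L2^{-l/2}.$$
Take $t=\pm c/(L^{1/3}+L^{1/2}2^{-l/4})$. Then $\mathbb Ee^{|tY_I|/2}\le C$, so that for $s\ge1$,
$$(\mathbb E|Y_I|^s)^{1/s}\le Cs\,(L^{1/3}+L^{1/2}2^{-l/4}).$$

*Chaining.* Choose $l_0$ with $\theta^{15}\le2^{l_0}<2\theta^{15}$. If $l_0\ge l_1$, take $\Pi=\Pi'$. Otherwise take $\Pi=\Pi_{l_0}$ and $s=\theta^2\ge40$. In (6.1), bound the $\ell^p$ norm of $(Y_I)_I$ by its $\ell^{40}$ norm. Minkowski's inequality gives
$$\big(\mathbb E\|\Pi'S_n-\Pi S_n\|^s\big)^{1/s}\le Cs\sum_{l=l_0}^{l_1-1}2^{l/40}\big(L^{1/3}+L^{1/2}2^{-l/4}\big)\le C\theta^2\sqrt L\,\big(L^{-1/12}+2^{-l_0/5}\big).$$
The right-hand side is at most $C\sqrt L/\theta=C/\lambda$. Markov's inequality at order $s$ completes the proof. □
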